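# Generic Rigidity of the Isaacs Condition for Zero-Sum Differential Games on the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum differential games (ZSDGs) with a random initial state, an independent random target and deterministic controls. The data are bounded, Lipschitz and independent of time. Such a game is known to have a value under an Isaacs condition on the Wasserstein space, and we ask which dynamics satisfy this condition. Suppose that the control sets are convex bodies, that the dynamics is $\mathcal C^2$ in the controls, and that unilateral deviations from one pair of actions are nondegenerate. For law-independent dynamics and laws of full support, the last assumption is generic in every dimension. We prove that the Isaacs condition then holds if and only if the data obey an explicit formula with one free scalar function per player. When these functions are positive, the formula says that the controls are separated after a time change that does not depend on the state. Independent quartic nonlinearities suffice for this conclusion, and cubic ones do not. We also show that, without running cost, the existence of a value for the single terminal cost $\min\{|x-z|,1\}$, at all initial times and all initial and target laws, already implies the Isaacs condition. For finite control sets, law-independent dynamics and no running cost, we obtain a sharp dimension bound that needs no nondegeneracy.

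## 1. Introduction

This paper concerns the class of ZSDGs formulated by Moon and Başar [1]. The initial state and the target are random, the coefficients may depend on the law of the state, and each player applies one control to all realizations. Our objectives are to show that the Isaacs condition of [1] is necessary for a value, and to find all nondegenerate dynamics that satisfy it.

For classical ZSDGs, the Isaacs condition gives a value in nonanticipative strategies [2, 3]. Games with an unobserved random initial state were studied by Cardaliaguet and Quincampoix [4], in [1], and recently, with signal revelation, by Wu [5]. In these works the existence of a value rests on an Isaacs condition in which the minimum and the maximum stand *outside* an integral over the state. The familiar ways to verify it are to separate the controls, as in the numerical examples of [1], or to apply a minimax theorem. We know of no work that asks what else is possible.

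The question has a different character on the Wasserstein space. The classical condition requires saddle points in an $n$-parameter family of static games at each state. The condition of [1] requires them for all linear combinations of games taken at different states, and this family is usually infinite-dimensional even when $n=1$.

Our first objective is necessity (Theorem 3.1). Varying the law of the target produces every direction of the costate at a finitely supported law. As a result, in the absence of a running cost, one fixed terminal cost detects every failure of the Isaacs condition.

Our second and main objective is a classification (Theorem 4.1). Fix actions $(u_0,v_0)$ and write $f^0=f(\cdot,u_0,v_0)$, $f^1(u)=f(\cdot,u,v_0)-f^0$ and $f^2(v)=f(\cdot,u_0,v)-f^0$. Assume convex control sets, $\mathcal C^2$ dependence on the controls, and a nondegeneracy condition that involves only $f^1$ and $f^2$. Then the Isaacs condition holds at a given law exactly when, on its support,

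$$f(\cdot,u,v)=f^0+\frac{\tau(v)f^1(u)+\sigma(u)f^2(v)}{\sigma(u)+\tau(v)-\sigma(u)\tau(v)},$$

and the averaged running cost has the same form. Here $\sigma,\tau\ge0$ are scalar functions that do not depend on the state, and the denominator is positive. For real analytic dynamics, nondegeneracy at a single quadruple of actions forces this formula with meromorphic $\sigma,\tau$ (Theorem 4.2).

Our third objective is the case of finite control sets $U,V$, with law-independent dynamics and no running cost. If the Isaacs condition holds, then the vector fields needed for the Hamiltonians lie in an affine space of dimension at most $|U|+|V|-2$, as they do for separated controls (Theorem 4.3).

The closest earlier results come from static games and from geometry. For finite action sets, Gurvich showed that all linear functionals of a vector payoff have saddle points if and only if the convex hulls associated with any two response maps intersect; see [6, Theorem 1]. That criterion is a dual form of the condition, and it gives neither a formula nor a dimension bound. Shapley [7] proved that a matrix has a saddle point if all its $2\times2$ submatrices do. Our key step goes in the opposite direction, from the whole game to $2\times2$ subgames, and shows that certain quadrilaterals of vector fields are planar. Degen showed that a nonplanar surface all of whose parameter rectangles are planar is a projective translation surface; see Bobenko, Pottmann and Rörig [8, Theorem 5.2]. The formula above describes such a surface. We derive it directly, because we obtain planarity only for some rectangles and also need signs. Other borrowed ideas are credited where they are used.

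Section 2 states the problem. Section 3 treats necessity, and Section 4 contains the structure theorems. Examples are given in Section 5, and open questions in Section 6. The proofs are in five appendices.

## 2. Problem Statement

### 2.1 Notation

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^n$ with finite second moment, and let $W_1$ be the 1-Wasserstein metric. For $\nu\in\mathcal P_2$, $\mathcal L_2^\nu$ is the space of $\nu$-square-integrable maps $\mathbb R^n\to\mathbb R^n$. A convex body is a compact convex set with nonempty interior. On such a set, $\mathcal C^2$ means that the derivatives of order at most two are continuous up to the boundary.

Let $U\subset\mathbb R^{m_1}$ and $V\subset\mathbb R^{m_2}$ be nonempty and compact. A *saddle point* of $g\in\mathcal C(U\times V)$ is a pair $(u^*,v^*)$ such that $g(u^*,v)\le g(u,v^*)$ for all $(u,v)$. One exists if and only if $\max_v\min_ug=\min_u\max_vg$. The saddle points then form a product set $U_g\times V_g$. Having a saddle point is preserved by uniform limits and by multiplication by nonnegative numbers.

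### 2.2 Problem Formulation

The state equation and the objective functional are

$$\dot x(s)=f(x(s),\mathbb P_{x(s)},u(s),v(s)),\qquad x(t)\sim\nu_x,\tag{1}$$

$$J(t,\nu_x,\nu_z;u,v)=\mathbb E\Big[\int_t^Tl(x(s),\mathbb P_{x(s)},u(s),v(s))\,ds+m(x(T),z)\Big].\tag{2}$$

The target $z\sim\nu_z$ is independent of $x(t)$. Player 1 minimizes over measurable $u:[t,T]\to U$, and Player 2 maximizes over measurable $v:[t,T]\to V$. Throughout the paper we assume:

**(H.1)** $f$ and $l$ are bounded and continuous. They are Lipschitz in $(x,\nu)$ for the Euclidean and $W_1$ metrics, uniformly in $(u,v)$.

**(H.2)** Every terminal cost $m$ considered is bounded and Lipschitz.

A strategy maps the opponent's controls to one's own. It is nonanticipative if controls that agree on $[t,s]$ have images that agree on $[t,s]$. With $\alpha,\beta$ ranging over such strategies, the lower and upper value functions are

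$$L=\inf_\alpha\sup_vJ(\,\cdot\,;\alpha(v),v),\qquad M=\sup_\beta\inf_uJ(\,\cdot\,;u,\beta(u)).$$

The ZSDG *has a value* if $L=M$ on all of $[0,T]\times\mathcal P_2\times\mathcal P_2$.

For $p\in\mathcal L_2^\nu$, put

$$l_\nu(u,v)=\int l(x,\nu,u,v)\,d\nu(x),\qquad g_{\nu,p}(u,v)=l_\nu(u,v)+\int\langle p(x),f(x,\nu,u,v)\rangle\,d\nu(x).\tag{3}$$

The Hamiltonians are $H^-(\nu,p)=\max_v\min_ug_{\nu,p}$ and $H^+(\nu,p)=\min_u\max_vg_{\nu,p}$. The *Isaacs condition holds at $\nu$* if they agree for all $p\in\mathcal L_2^\nu$. We use one result of [1].

**Theorem 2.1** ([1, Corollary 4.2]). *Under (H.1) and (H.2), if the Isaacs condition holds at every $\nu\in\mathcal P_2$, then the ZSDG has a value.*

## 3. Necessity of the Isaacs Condition

We first remove the costate from the condition. Let $f_1,\dots,f_n$ be the components of $f$, and define

$$\mathcal G_\nu=\operatorname{span}\big(\{1\}\cup\{f_i(x,\nu,\cdot,\cdot):x\in\operatorname{supp}\nu,\ 1\le i\le n\}\big)\subset\mathcal C(U\times V).$$

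The next two results are proved in Appendix A.

**Lemma 3.1.** *(i) The Isaacs condition holds at $\nu$ if and only if every function in $l_\nu+\mathcal G_\nu$ has a saddle point. In that case, so does every function in $\lambda l_\nu+\mathcal G_\nu$ for $\lambda\ge0$.*

*(ii) The set of laws at which the Isaacs condition holds is $W_1$-closed in $\mathcal P_2$.*

Call $\kappa:\mathbb R^n\to\mathbb R$ a *test cost* if it is bounded, Lipschitz and nonconstant, and $\kappa-c$ is Lebesgue integrable for some constant $c$. An example is $\kappa(x)=\min\{|x|,1\}$.

**Theorem 3.1.** *Let $\kappa$ be a test cost. The following are equivalent.*

*(i) The Isaacs condition holds at every $\nu\in\mathcal P_2$.*

*(ii) The ZSDG has a value for every terminal cost.*

*(iii) The ZSDG has a value for $m(x,z)=j\kappa(x-z)$, $j=1,2,\dots$*

*If $l=0$, it suffices to take $j=1$ in (iii).*

## 4. Dynamics That Admit a Value

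### 4.1 Convex Control Sets

In this subsection we fix $\nu\in\mathcal P_2$ and use the following assumption:

**(H.3)** $U$ and $V$ are convex bodies, and $f(x,\nu,\cdot,\cdot)$ is $\mathcal C^2$ on $U\times V$ for each $x$.

For $q=(u_0,u_1,v_0,v_1)\in U^2\times V^2$ with $u_0\ne u_1$ and $v_0\ne v_1$, write $g_{ij}=g(u_i,v_j)$. Define the linear map $\Lambda_q:\mathcal G_\nu\to\mathbb R^{3+2m_1+2m_2}$ by

$$\Lambda_qg=\big(g_{00},\,g_{10},\,g_{01},\,(\partial_ug)_{00},\,(\partial_ug)_{10},\,(\partial_vg)_{00},\,(\partial_vg)_{01}\big).$$

**Definition 4.1.** The quadruple $q$ is a *regular tie* if $\Lambda_q$ is onto and some $h\in\ker\Lambda_q$ has the following properties:

- $h(\cdot,v_0)$ is positive on $U\setminus\{u_0,u_1\}$ and has positive definite Hessian at $u_0$ and $u_1$;
- $h(u_0,\cdot)$ is negative on $V\setminus\{v_0,v_1\}$ and has negative definite Hessian at $v_0$ and $v_1$.

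Thus, in the static game $h$, each player has exactly two best replies at $(u_0,v_0)$, and both are nondegenerate. Our nondegeneracy assumption is:

**(H.4)** There is a pair $(u_0,v_0)$ such that $(u_0,u,v_0,v)$ is a regular tie whenever $u\ne u_0$ and $v\ne v_0$.

This involves only the *traces* $(g(\cdot,v_0),g(u_0,\cdot))$ of the functions $g\in\mathcal G_\nu$. It places no restriction on what happens when both players deviate from $(u_0,v_0)$. The traces belong to the Banach space

$$Y=\{(\phi,\psi)\in\mathcal C^2(U)\times\mathcal C^2(V):\phi(u_0)=\psi(v_0)\}.$$

The following criteria are proved in Appendix D.

**Proposition 4.1.** *Suppose that (H.3) holds.*

*(i) Assumption (H.4) holds if the closure of the traces of $\mathcal G_\nu$ contains every pair of polynomials of degree at most four in $Y$.*

*(ii) Let $m_1=m_2=1$, and let $f$ be $\mathcal C^4$ in the controls near an interior point $(u_0,v_0)$. Suppose that the eight vector fields $\partial_u^jf(\cdot,\nu,u_0,v_0)$ and $\partial_v^jf(\cdot,\nu,u_0,v_0)$, $1\le j\le4$, are linearly independent on $\operatorname{supp}\nu$. Then (H.4) holds for the control sets $[u_0-r,u_0+r]$ and $[v_0-r,v_0+r]$, for all small $r>0$.*

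*(iii) For $K>0$, let $\mathcal X_K$ be the set of maps $\mathbb R^n\to Y^n$ with bound and Lipschitz constant at most $K$, with the uniform metric. There is a dense $G_\delta$ subset of $\mathcal X_K$ such that every law-independent $f$ whose trace belongs to it satisfies (H.4) at every law of full support.*

For a function $g$ on $U\times V$, put

$$g^0=g(u_0,v_0),\qquad g^1(u)=g(u,v_0)-g^0,\qquad g^2(v)=g(u_0,v)-g^0.$$

We now state the main result. Its proof is in Appendices B and C.

**Theorem 4.1.** *Suppose that (H.3) and (H.4) hold at $\nu$. The following are equivalent.*

*(i) The Isaacs condition holds at $\nu$.*

*(ii) There are continuous functions $\sigma:U\to[0,\infty)$ and $\tau:V\to[0,\infty)$, with $\sigma(u_0)=\tau(v_0)=1$ and*

$$D(u,v):=\sigma(u)+\tau(v)-\sigma(u)\tau(v)>0\quad\text{on }U\times V,$$

*such that every $g\in\mathcal G_\nu\cup\{l_\nu\}$ satisfies*

$$g(u,v)=g^0+\frac{\tau(v)g^1(u)+\sigma(u)g^2(v)}{D(u,v)}.\tag{4}$$

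*(iii) The Isaacs condition holds at $\nu$ whenever $U$ and $V$ are replaced by nonempty compact subsets.*

*The pair $(\sigma,\tau)$ is uniquely determined by $\mathcal G_\nu$ and $(u_0,v_0)$. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) need neither (H.3) nor (H.4).*

**Remark 4.1.** Separated controls correspond to $\sigma=\tau=1$. If $\sigma,\tau>0$, then (4) says that $f$ and $l_\nu$ become sums of a function of $u$ and a function of $v$ after multiplication by $1/\sigma(u)+1/\tau(v)-1$. This is a time change, and the same clock serves all realizations of the state.

**Remark 4.2.** Theorem 4.1 includes Dirac laws, and hence classical games. There a regular tie requires $n\ge2(m_1+m_2)+2$. For laws of full support, Proposition 4.1(iii) applies for every $n\ge1$.

**Corollary 4.1.** *Let $f$ and $l$ be independent of the law, and suppose that (H.3) and (H.4) hold at a law of full support. The ZSDG has a value for every terminal cost if and only if all the functions $f_i(x,\cdot,\cdot)$ and $l(x,\cdot,\cdot)$, $x\in\mathbb R^n$, satisfy (4) with one pair $(\sigma,\tau)$ as in Theorem 4.1(ii). The value then persists under arbitrary compact restrictions of the control sets. If $l=0$, these properties are equivalent to the existence of a value for $m(x,z)=\min\{|x-z|,1\}$.*

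For analytic dynamics, one tie suffices for a necessary condition. This result and Corollary 4.1 are also proved in Appendix C.

**Theorem 4.2.** *Suppose that (H.3) holds and that each $f(x,\nu,\cdot,\cdot)$ is real analytic near $U\times V$. Suppose that the Isaacs condition holds at $\nu$ and that there is a regular tie $(u_0,u_1,v_0,v_1)$. Then there are quotients of real analytic functions, $\sigma$ on $U$ and $\tau$ on $V$, such that (4) holds for all $g\in\mathcal G_\nu$ on a dense open subset of $U\times V$.*

### 4.2 Finite Control Sets

For finite control sets, the vector fields $f(\cdot,u,v)$ can span an affine space of dimension $|U||V|-1$. The Isaacs condition reduces this product to a sum for the actions that matter. The proof is in Appendix E.

**Theorem 4.3.** *Let $U$ and $V$ be finite, let $f$ be independent of the law, and let $l=0$. Suppose that the ZSDG has a value for $m(x,z)=\kappa(x-z)$, where $\kappa$ is a test cost. Then there are nonempty sets $U_*\subset U$ and $V_*\subset V$ such that:*

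*(i) every $g_{\nu,p}$ has a saddle point that lies in $U_*\times V_*$;*

*(ii) the vector fields $f(\cdot,u,v)$ with $u\in U_*$ or $v\in V_*$ lie in an affine space of dimension at most $|U_*|+|V_*|-2$.*

The bound is attained by $f(\cdot,u,v)=X_u+Z_v$ with linearly independent fields $X_u,Z_v$. In that case every pair of actions is the only saddle point of some $g_{\nu,p}$, so that $U_*=U$ and $V_*=V$.

## 5. Examples

In all four examples, $l=0$ and $f$ is independent of the law. We write $\mathcal G$ for $\mathcal G_\nu$ when $\nu$ has full support. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, positive on $(-1,1)$ and zero elsewhere. Let $X_1,X_2,\dots$ be linearly independent bounded Lipschitz vector fields. We use the fact that a finite-dimensional game with bounded Lipschitz data has a value under the classical Isaacs condition [3].

**Example 5.1 (saturation destroys the value).** Let $n=1$, $U=[-3,-\frac14]$, $V=[\frac14,3]$ and

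$$f(x,u,v)=\tanh\big(\varphi(x-u)+\varphi(x-v)\big).$$

Each player positions an actuator, and their joint effect saturates. For fixed $x$ and $p$, the function $pf$ is a monotone function of a separated one, so it has a saddle point. Hence $L=M$ at every deterministic initial state.

Take $(u_0,v_0)=(-3,3)$ and $\Phi=\tanh\circ\varphi$. If $u\le-2$ or $v\ge2$, then $f=\Phi(x-u)+\Phi(x-v)$. The translates of $\Phi(-\,\cdot)$ span a dense subspace of $\mathcal C^2([-3,3])$, because a compactly supported distribution whose convolution with $\Phi$ vanishes is zero. Since $U$ and $V$ are disjoint, every element of $Y$ has the form $(\chi+\chi(v_0),\chi(u_0)+\chi)$ with $\chi\in\mathcal C^2([-3,3])$. So the traces are dense in $Y$, and (H.4) holds.

If (4) held, additivity for $v\ge2$ and for $u\le-2$ would give $\sigma=\tau=1$. Then $f=\Phi(x-u)+\Phi(x-v)$ everywhere, which is false at $(x,u,v)=(0,-\frac14,\frac14)$. By Corollary 4.1, the game with terminal cost $\min\{|x-z|,1\}$ has $L\ne M$ at some $(t,\nu_x,\nu_z)$.

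**Example 5.2 (no fixed number of atoms suffices).** Fix $N\ge1$. Let $n=1$, $U=V=[0,1]$ and

$$f(x,u,v)=\varphi(4N(x-u))\,\varphi(4N(x-v)).$$

Given $N$ states, some $w\in[0,1]$ is at distance at least $1/(4N)$ from all of them. At these states $f$ vanishes when $u=w$ or $v=w$, so $(w,w)$ is a saddle point for every costate. A game whose initial law is supported on $N$ points is a classical game in $\mathbb R^N$. Hence $L=M$ at all such laws.

For Gaussian $\nu$ and $p=1$, however, $g_{\nu,p}$ is nonnegative, positive on the diagonal, and zero when $|u-v|\ge\frac12$. Thus $H^-=0<H^+$. By Theorem 3.1, the ZSDG has no value for any test cost.

**Example 5.3 (degree four is sharp).** Let $U=V=[0,1]$, $(u_0,v_0)=(0,\frac14)$, and

$$f^0=0,\qquad f^1(u)=\sum_{j=1}^3u^jX_j,\qquad f^2(v)=\sum_{j=1}^3(v-\tfrac14)^jX_{3+j}.$$

Let $\tau:V\to[0,1]$ be smooth, supported in $[\frac18,\frac38]\cup[\frac58,\frac78]$, and equal to $1$ near $\frac14$ and $\frac34$. Define $f$ by (4), using $\sigma_1=1$ for $v\in V_1=[0,\frac12]$ and $\sigma_2(u)=1-u/8$ for $v\in V_2=[\frac12,1]$. Then $f$ is smooth in the controls, and the traces of $\mathcal G$ are all pairs of polynomials of degree at most three in $Y$. We show that Theorem 4.1(i) holds and Theorem 4.1(iii) fails.

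Let $g\in\mathcal G$ with $g^0=0$. Put

$$\lambda=\max_v\min_ug,\qquad P=g^2-\lambda,\qquad k_j=\lambda+(g^1-\lambda)/\sigma_j.$$

On $U\times V_j$, the function $g-\lambda$ has the sign of $P(v)+\tau(v)k_j(u)$. Let $w_j$ minimize $k_j$. Then $k_j(w_j)\le k_j(0)=0$, and $P+\tau k_j(w_j)\le0$ on $V_j$. In particular, $P\le0$ at $0,\frac12,1$, and $g^1(w_1)\le\lambda$.

If $P\le0$ on $V_2$, then $k_2(w_1)\le k_1(w_1)\le0$ gives $g(w_1,\cdot)\le\lambda$ on $V$.

Otherwise $P(v)=-(r_1-v)(r_2-v)\ell(v)$, where $\frac12\le r_1<r_2\le1$, and $\ell$ is affine, positive on $(r_1,r_2)$ and nonnegative at $0$. The three affine factors are nonnegative on $V_1$. On $[\frac18,\frac38]$, each is therefore at least half its value at $\frac14$. Since $P(\frac14)=-\lambda$, we get $\lambda\ge0$, $P\le0$ on $V_1$, and $P\le-\lambda/8$ on $[\frac18,\frac38]$. Also, $k_2(w_2)\le0$ gives $k_1(w_2)\le\lambda(1-\sigma_2(w_2))\le\lambda/8$. Hence $g(w_2,\cdot)\le\lambda$ on $V$.

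In both cases $g$ has a saddle point. Now take $v\ne\frac14$ close to $\frac14$. On $\{0,1\}\times\{v,\frac34\}$, the dynamics takes the values

$$f^2(v),\qquad f^1(1)+f^2(v),\qquad f^2(\tfrac34),\qquad f^1(1)+\tfrac78f^2(\tfrac34).$$

These fields are affinely independent. So every $2\times2$ matrix is the restriction of an element of $\mathcal G$, and Theorem 4.1(iii) fails.

**Example 5.4 (hidden convexity).** Let $U=V=[-1,1]$ and

$$f=uX_1+u^2X_2+vX_3+v^2X_4+u^2v^2X_5.$$

In any $g\in\mathcal G$, the best sign of each control does not depend on the opponent's action. With these signs, and with $y=u^2$ and $w=v^2$, the payoff is, up to a constant,

$$-|p_1|\sqrt y+p_2y+|p_3|\sqrt w+p_4w+p_5yw.$$

This is convex in $y$ and concave in $w$, so the Isaacs condition holds. In (4), the functions $g=u$ and $g=v$ would force $\tau/D=\sigma/D=1$, whereas $u^2v^2$ is not separated. Thus the regular tie cannot be omitted from Theorem 4.2.

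## 6. Concluding Remarks

For the time-independent ZSDGs of [1], the Isaacs condition is equivalent to the existence of a value for all terminal costs. Under (H.3) and (H.4), it leaves only two scalar functions with which the players' controls can interact.

We have not classified the degenerate dynamics. They include those that are affine in each control, as well as Examples 5.3 and 5.4. A natural next case is that in which only one player has ties. Another problem is to bound the largest gap $H^+-H^-$ over bounded costates from below by a distance from the class (4).

## Appendix A. Proof of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* (i) Let $\mathcal G'$ be the space of functions $c+\int\langle p,f\rangle\,d\nu$, with $c\in\mathbb R$ and $p\in\mathcal L_2^\nu$. A signed measure $\mu$ on $U\times V$ annihilates $\mathcal G'$ if and only if it has total mass zero and $x\mapsto\int f(x,\nu,\cdot,\cdot)\,d\mu$ vanishes $\nu$-almost everywhere. This map is continuous, so the same measures annihilate $\mathcal G_\nu$. By the Hahn–Banach theorem, the two spaces have the same uniform closure. This proves the equivalence. The last assertion follows by scaling and by letting $\lambda\downarrow0$.

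(ii) For bounded Lipschitz $p$, the map $\nu\mapsto g_{\nu,p}\in\mathcal C(U\times V)$ is $W_1$-continuous. Such $p$ are dense in every $\mathcal L_2^\nu$. ∎

*Proof of Theorem 3.1.* Theorem 2.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Assume (iii). By Lemma 3.1(ii), it suffices to treat a law $\nu$ supported on distinct points $x_1,\dots,x_N$; compare [5, Lemma 1.3]. Subtracting a constant, we assume that $\kappa$ is integrable.

We begin with the usual short-time expansion. Let $\nu_z$ have a smooth compactly supported density $\rho$, and put $\bar m=j\kappa*\rho$. This function has bounded first and second derivatives. By independence and (H.1), uniformly in the controls,

$$J(T-\delta,\nu,\nu_z;u,v)=\int\bar m\,d\nu+\int_{T-\delta}^Tg_{\nu,\nabla\bar m}(u(s),v(s))\,ds+O(\delta^2).$$

The game whose payoff is the last integral has lower value $\delta H^-(\nu,\nabla\bar m)$. Indeed, Player 2 can use a constant control, and Player 1 can use a finitely valued Borel approximate best reply at each instant. Likewise, its upper value is $\delta H^+(\nu,\nabla\bar m)$. Letting $\delta\downarrow0$ gives $H^-=H^+$ at $(\nu,\nabla\bar m)$.

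Let $G\subset\mathbb R^{nN}$ be the convex set of vectors $(\nabla(\kappa*\rho)(x_i))_{i\le N}$ obtained from such densities. It remains to show that $0$ is an interior point of $G$. Then the sets $jG$ cover $\mathbb R^{nN}$. If $l=0$, the Hamiltonians are positively homogeneous, so $j=1$ suffices.

Suppose that $0$ is not an interior point. Then some nonzero $(\xi_i)_{i\le N}$ has nonnegative inner product with every element of $G$. Consequently,

$$\chi(z):=\sum_i\langle\xi_i,\nabla\kappa(x_i-z)\rangle\ge0\quad\text{almost everywhere}.$$

Take a smooth compactly supported $\zeta\ge0$ that equals $1$ near $0$. Since $\kappa$ is integrable, integration by parts gives $\int\chi(z)\zeta(z/R)\,dz=O(1/R)$. By Fatou's lemma, $\chi=0$. Taking Fourier transforms,

$$\hat\kappa(\omega)\sum_i\langle\xi_i,\omega\rangle e^{\mathrm i\langle\omega,x_i\rangle}=0.$$

The continuous function $\hat\kappa$ is nonzero on an open set, so the analytic second factor vanishes identically. Hence the distribution $\sum_i\langle\xi_i,\nabla\delta_{-x_i}\rangle$ is zero, and all $\xi_i=0$. This is a contradiction. ∎

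## Appendix B. Lemmas on Regular Ties

In this appendix, (H.3) holds, the Isaacs condition holds at $\nu$, and $\mathcal G=\mathcal G_\nu$.

**Lemma B.1.** *The regular ties form a relatively open subset of $U^2\times V^2$.*

*Proof.* Let $q$ and $h$ be as in Definition 4.1. Choose a finite-dimensional subspace $\mathcal G_0$ on which $\Lambda_q$ is bijective. For $q'$ near $q$, the map $\Lambda_{q'}$ is also bijective on $\mathcal G_0$. The function

$$h'=h-(\Lambda_{q'}|_{\mathcal G_0})^{-1}\Lambda_{q'}h$$

belongs to $\ker\Lambda_{q'}$ and tends to $h$ in $\mathcal C^2$ as $q'\to q$.

Fix small convex relative neighborhoods of $u_0$ and $u_1$ in $U$. For $q'$ close to $q$, the function $h'(\cdot,v_0')$ has positive definite Hessian on them and is positive outside them. Its value and gradient vanish at $u_0'$ and $u_1'$, so it is positive at all other points. The argument for $h'(u_0',\cdot)$ is the same. ∎

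The next lemma is a pure-strategy form of Mills's perturbation argument [9].

**Lemma B.2.** *Let $h,g\in\mathcal C(U\times V)$, and suppose that $h+\epsilon g$ has a saddle point $(u_\epsilon,v_\epsilon)$ for each $\epsilon>0$. Every limit point as $\epsilon\downarrow0$ lies in $U_h\times V_h$ and is a saddle point of the restriction of $g$ to this set.*

*Proof.* A limit point is a saddle point of $h$ by continuity. For $(u,v)\in U_h\times V_h$,

$$(h+\epsilon g)(u_\epsilon,v)\le(h+\epsilon g)(u,v_\epsilon),\qquad h(u_\epsilon,v)\ge h(u,v_\epsilon).$$

Hence $g(u_\epsilon,v)\le g(u,v_\epsilon)$, and we pass to the limit. ∎

**Lemma B.3.** *Let $q$ be a regular tie. There are unique numbers $a,b$ such that*

$$g_{11}-g_{00}=a(g_{10}-g_{00})+b(g_{01}-g_{00})\quad\text{for all }g\in\mathcal G.\tag{B.1}$$

*They satisfy $a\ge0$, $b\ge0$ and $a+b\ge1$. Moreover, (B.1) holds for $g=l_\nu$.*

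*Proof.* Let $h$ be as in Definition 4.1. Then $(u_0,v_0)$ is a saddle point of $h$, so $U_h\subset\{u_0,u_1\}$ and $V_h\subset\{v_0,v_1\}$. We first prove that both inclusions are equalities.

Choose $k',k''\in\mathcal G$ with $\Lambda_qk'=(0,1,0,0,\dots,0)$ and $\Lambda_qk''=(0,0,1,0,\dots,0)$. Put $k=k'+k''$. By Taylor's formula, there is $C$ such that, for $u$ near $u_0$ and $v$ near $v_0$,

$$|k(u,v_0)|\le Ch(u,v_0),\qquad|k(u_0,v)|\le-Ch(u_0,v).\tag{B.2}$$

Suppose that $U_h=\{u_0\}$. By Lemma 3.1, $h_\epsilon=h-\epsilon k$ has a saddle point $(u_\epsilon,v_\epsilon)$. The only saddle point of $-k$ on $\{u_0\}\times V_h$ is $(u_0,v_0)$. Thus $(u_\epsilon,v_\epsilon)\to(u_0,v_0)$ by Lemma B.2. For small $\epsilon$, (B.2) gives

$$0\le\tfrac12h(u_\epsilon,v_0)\le h_\epsilon(u_\epsilon,v_0)\le h_\epsilon(u_0,v_\epsilon)\le\tfrac12h(u_0,v_\epsilon)\le0.$$

Hence $(u_\epsilon,v_\epsilon)=(u_0,v_0)$. This is impossible, because $h_\epsilon(u_1,v_0)=-\epsilon<h_\epsilon(u_0,v_0)$. If $V_h=\{v_0\}$, the same argument makes $(u_0,v_0)$ a saddle point of $h+\epsilon k$, although $(h+\epsilon k)(u_0,v_1)=\epsilon>0$.

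Therefore $U_h\times V_h=\{u_0,u_1\}\times\{v_0,v_1\}$. By Lemmas 3.1 and B.2, every function in $\mathcal G$ or in $l_\nu+\mathcal G$ has a saddle point on this $2\times2$ set.

A $2\times2$ matrix has no saddle point if both entries of one diagonal are strictly smaller than both entries of the other. Put $a=k'_{11}$ and $b=k''_{11}$, which is the only possible choice in (B.1). For $g\in\mathcal G\cup\{l_\nu\}$, let

$$\tilde g=g-g_{00}-(g_{10}-g_{00})k'-(g_{01}-g_{00})k'',\qquad\delta=\tilde g_{11}.$$

The matrix of $\tilde g-\epsilon\delta k$ has diagonal entries $0$ and $\delta(1-\epsilon(a+b))$, and both other entries equal $-\epsilon\delta$. If $\delta\ne0$, it has no saddle point for small $\epsilon>0$. Hence $\delta=0$, which is (B.1).

Finally, for $s,t>0$, the existence of a saddle point for the matrix of $sk'+tk''$ requires $as+bt\ge\min\{s,t\}$. This gives the three inequalities. ∎

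Now fix $(u_0,v_0)$, and fix $\eta\ne0$ with $v_0+\eta\in V$. Define linear functionals on $\mathcal G$ by

$$F_{uv}g=g(u,v)-g^0,\quad A_ug=g^1(u),\quad B_vg=g^2(v),\quad Q_ug=\langle\partial_vg(u,v_0),\eta\rangle.$$

Consider the planarity property

$$F_{uv},\ A_u,\ B_v\ \text{ are linearly dependent for every }(u,v)\in U\times V.\tag{B.3}$$

Three functionals are dependent exactly when their determinants on all triples from $\mathcal G$ vanish. So dependence passes to pointwise limits. With $v_s=v_0+s\eta$ and $s\downarrow0$, we have $(F_{uv_s}-A_u)/s\to Q_u$ and $B_{v_s}/s\to Q_{u_0}$. Under (B.3), the functionals $Q_u,A_u,Q_{u_0}$ are therefore dependent. Wherever $A_u$ and $Q_{u_0}$ are independent, we define $\sigma(u)$ by

$$Q_u-\sigma(u)Q_{u_0}\in\mathbb RA_u.\tag{B.4}$$

Explicitly, if $g,k\in\mathcal G$ satisfy $Q_{u_0}g=1$, $Q_{u_0}k=0$ and $A_uk\ne0$, then

$$\sigma(u)=Q_ug-\frac{A_ug}{A_uk}\,Q_uk.\tag{B.5}$$

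Define $\tau(v)$ in the same way with the roles of the controls exchanged, and put $D=\sigma+\tau-\sigma\tau$.

**Lemma B.4.** *Suppose that (B.3) holds and that $(u_0,u,v_0,v)$ is a regular tie, with coefficients $a,b$ in (B.1). Then $\sigma(u)$ and $\tau(v)$ are defined, and*

$$aD(u,v)=\tau(v),\qquad bD(u,v)=\sigma(u).\tag{B.6}$$

*Proof.* Surjectivity of $\Lambda_q$ gives the independence needed to define $\sigma(u)$ and $\tau(v)$. By Lemma B.1, $(u_0,u,v_s,v)$ is a regular tie for small $s\ge0$. Let $a_s,b_s$ be its coefficients. Applying (B.1) for this tie to the functions $k',k''$ of the original tie gives a $2\times2$ linear system whose matrix tends to the identity. Thus $(a_s,b_s)\to(a,b)$.

Choose $g\in\mathcal G$ with $g^0=A_ug=B_vg=0$ and $Q_{u_0}g=1$. Then $g(u,v)=0$ by (B.1), and $Q_ug=\sigma(u)$ by (B.4). For the perturbed tie, (B.1) reads

$$(a_s+b_s-1)\,g(u_0,v_s)=a_s\,g(u,v_s).$$

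Divide by $s$ and let $s\downarrow0$. With $c=a+b-1$, we obtain $c=a\sigma(u)$. Symmetrically, $c=b\tau(v)$. Hence

$$aD=c+a\tau-c\tau=(b+a-c)\tau=\tau,$$

and similarly $bD=\sigma$. ∎

## Appendix C. Proof of Theorems 4.1 and 4.2 and Corollary 4.1

*Proof of Theorem 4.1.* **(i)$\Rightarrow$(ii).** For $u\ne u_0$ and $v\ne v_0$, Lemma B.3 provides coefficients $a(u,v)$ and $b(u,v)$. They are continuous on this set by Cramer's rule. Property (B.3) holds there by (B.1), and it is trivial if $u=u_0$ or $v=v_0$. By Lemma B.4, $\sigma$ and $\tau$ are defined on $U\setminus\{u_0\}$ and $V\setminus\{v_0\}$. They are continuous there by (B.5).

Set $\sigma(u_0)=\tau(v_0)=1$. To prove continuity at $u_0$, it suffices to consider sequences $w_j\to u_0$ with $(w_j-u_0)/|w_j-u_0|\to e$. Choose $g,k\in\mathcal G$ such that

$$Q_{u_0}g=1,\quad\partial_ug(u_0,v_0)=0,\qquad Q_{u_0}k=0,\quad\partial_uk(u_0,v_0)=e.\tag{C.1}$$

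Then $A_{w_j}k\ne0$ for large $j$, and $A_{w_j}g/A_{w_j}k\to0$. So $\sigma(w_j)\to1$ by (B.5). The same argument applies to $\tau$.

As $v\to v_0$, we have $D(u,v)\to1$. Hence (B.6) gives

$$\sigma(u)=\lim_{v\to v_0}b(u,v)\ge0\qquad(u\ne u_0),\tag{C.2}$$

and likewise $\tau\ge0$.

We next show that $D>0$. If $u=u_0$ or $v=v_0$, then $D=1$. Elsewhere $(a+b)D=\sigma+\tau$ and $a+b\ge1$. It therefore suffices to show that $\sigma$ and $\tau$ cannot both have zeros.

Suppose that they do. Since $U$ is connected, $\sigma$ has a zero $\bar u$ that is a limit of points $u$ with $\sigma(u)>0$. Choose $\bar v$ for $\tau$ in the same way. At those points $u$ we have $D(u,\bar v)=\sigma(u)>0$, so $a(u,\bar v)=0$ by (B.6). By continuity, $a(\bar u,\bar v)=0$. Symmetrically, $b(\bar u,\bar v)=0$. This contradicts $a+b\ge1$.

Now (B.1) and (B.6) give (4) for $u\ne u_0$ and $v\ne v_0$. In the remaining cases (4) is an identity. For any pair as in (ii), uniqueness in Lemma B.3 gives $b=\sigma/D$ and $a=\tau/D$. Hence (C.2) and its counterpart for $\tau$ determine the pair.

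**(ii)$\Rightarrow$(iii).** We use the parametric device of fractional programming [10]. Since $D>0$, one of $\sigma,\tau$ has no zero. Exchanging the players and the sign of the payoff if necessary, we assume that $\sigma>0$.

Let $g\in l_\nu+\mathcal G_\nu$. It satisfies (4), and we may assume that $g^0=0$. Let $U'\subset U$ and $V'\subset V$ be nonempty and compact, and put $\lambda=\max_{V'}\min_{U'}g$. By (4),

$$\frac{D(u,v)}{\sigma(u)}\big(g(u,v)-\lambda\big)=g^2(v)-\lambda+\tau(v)k(u),\qquad k(u)=\lambda+\frac{g^1(u)-\lambda}{\sigma(u)}.$$

For each $v\in V'$, some $u\in U'$ makes this expression nonpositive. Since $\tau\ge0$, a minimizer of $k$ on $U'$ does so for all $v\in V'$ at once. Thus $\min_{U'}\max_{V'}g\le\lambda$, and $g$ has a saddle point on $U'\times V'$. Lemma 3.1(i) gives (iii).

The implication (iii)$\Rightarrow$(i) is immediate. ∎

*Proof of Corollary 4.1.* Suppose that the ZSDG has a value for every terminal cost. By Theorem 3.1, the Isaacs condition holds at every law. The space $\mathcal G_\nu$ is the same for all laws of full support, so Theorem 4.1 gives one pair $(\sigma,\tau)$ for all of them. Letting such laws converge in $W_1$ to $\delta_x$ gives (4) for $l(x,\cdot,\cdot)$.

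Conversely, the pointwise formula gives Theorem 4.1(ii), and hence Theorem 4.1(iii), at every law. Theorem 2.1 then applies to all compact restrictions of the control sets. The assertion for $l=0$ follows from Theorem 3.1. ∎

*Proof of Theorem 4.2.* By Lemmas B.1 and B.3, the functionals $F_{uv},A_u,B_v$ are dependent for $(u,v)$ in a relative neighborhood of $(u_1,v_1)$. This neighborhood has nonempty interior. The determinants that express dependence are analytic in $(u,v)$, so (B.3) holds on all of $U\times V$.

Let $e=(u_1-u_0)/|u_1-u_0|$, and choose $g,k$ as in (C.1). Formula (B.5) exhibits $\sigma$ as a quotient of analytic functions, and $\sigma(u_0+se)\to1$ as $s\downarrow0$. The corresponding statements hold for $\tau$. In particular, $D$ is not identically zero.

By (B.1) and Lemma B.4, every $g\in\mathcal G_\nu$ satisfies

$$D\cdot(g-g^0)=\tau g^1+\sigma g^2$$

near $(u_1,v_1)$. After the denominators of $\sigma$ and $\tau$ are cleared, this identity extends analytically to $U\times V$. It gives (4) on the dense open set where those denominators and $D$ are nonzero. ∎

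## Appendix D. Proof of Proposition 4.1

(i) Fix $q=(u_0,u_1,v_0,v_1)$. The product of $|u-u_1|^2$ and an affine function has zero value and gradient at $u_1$, and its value and gradient at $u_0$ can be prescribed. Hence cubic polynomials interpolate values and gradients at two points. The map $\Lambda_q$ depends continuously on the trace, so its range is dense and it is onto.

Choose $h_j\in\mathcal G_\nu$ whose traces converge in $Y$ to

$$\big(|u-u_0|^2|u-u_1|^2,\ -|v-v_0|^2|v-v_1|^2\big).$$

Let $R$ be a linear right inverse of $\Lambda_q$. The functions $h_j-R\Lambda_qh_j$ belong to $\ker\Lambda_q$, and their traces have the same limit. For large $j$ they satisfy Definition 4.1, by the Hessian argument in the proof of Lemma B.1.

(ii) Consider the nine functionals $g^0$, $\partial_u^jg(u_0,v_0)/j!$ and $\partial_v^jg(u_0,v_0)/j!$, $1\le j\le4$. They are independent on $\mathcal G_\nu$, so they define an isomorphism from some nine-dimensional subspace $\mathcal G_0$ onto $\mathbb R^9$.

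Given $q$ in the smaller control sets, replace the $u$-derivatives of orders $1,2,3$ by the divided differences of $g(\cdot,v_0)$ at $(u_0,u_0)$, $(u_0,u_0,u_1)$ and $(u_0,u_0,u_1,u_1)$. Do the same for $v$. On $\mathcal G_0$, the new map tends to the old one as $r\to0$, uniformly in $q$. Its seven components of order at most three are an invertible linear function of $\Lambda_qg$.

For small $r$, it follows that $\Lambda_q$ is onto. It also follows that there is $h\in\mathcal G_0\cap\ker\Lambda_q$, bounded independently of $q$ and $r$, with $\partial_u^4h(u_0,v_0)=1=-\partial_v^4h(u_0,v_0)$. After decreasing $r$, we have $\partial_u^4h(\cdot,v_0)\ge\frac12$ on $[u_0-r,u_0+r]$. The remainder formula for Hermite interpolation gives

$$h(u,v_0)\ge\tfrac1{48}(u-u_0)^2(u-u_1)^2.$$

The same bound in $v$ holds for $-h(u_0,v)$. Thus $q$ is a regular tie.

(iii) The space $\mathcal X_K$ is complete. For $y\in Y$ with $\|y\|=1$ and $\epsilon>0$, let $O_{y,\epsilon}$ be the set of $\Gamma\in\mathcal X_K$ such that the span of all components $\Gamma_i(x)$ contains a point at distance less than $\epsilon$ from $y$. This set is open.

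To see that it is dense, let $\pi_\delta$ be the projection onto the closed ball of radius $\delta\in(0,1)$ about $0$, and put

$$\Gamma_\delta(x)=(1-\delta)\Gamma(x-\pi_\delta x)+\delta K\min\{|x|,1\}\,(y,0,\dots,0).$$

The map $x\mapsto x-\pi_\delta x$ is 1-Lipschitz, so $\Gamma_\delta\in\mathcal X_K$. Moreover, $\Gamma_\delta\to\Gamma$ uniformly as $\delta\to0$. For $0<|x|\le\delta$, the difference $\Gamma_\delta(x)-\Gamma_\delta(0)$ is a nonzero multiple of $(y,0,\dots,0)$. Hence $\Gamma_\delta\in O_{y,\epsilon}$.

Let $y$ range over a basis of the polynomial pairs in (i), and let $\epsilon=1,\frac12,\frac13,\dots$ Baire's theorem and (i) complete the proof. ∎

## Appendix E. Proof of Theorem 4.3

The argument is a linear version of the matching proof of Tarsi's lemma on minimal unsatisfiable formulas [11]. In place of Hall's theorem we use Rado's theorem [12]: finitely many finite subsets of a vector space have linearly independent representatives if and only if, for every $j$, any $j$ of them together span a space of dimension at least $j$.

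Let $\mathcal G=\mathcal G_\nu$ for a law of full support. This finite-dimensional space contains all the functions (3). By Theorem 3.1 and Lemma 3.1, each of its elements has a saddle point. Let $e_{uv}\in\mathcal G^*$ be evaluation at $(u,v)$, and consider the indexed family of sets

$$R_u=\{e_{uv}:v\in V\}\quad(u\in U),\qquad C_v=\{-e_{uv}:u\in U\}\quad(v\in V).$$

Say that $g$ *satisfies* one of these sets if some functional in it is positive at $g$. No $g\in\mathcal G$ satisfies all of them, since that would give $\min_u\max_vg>0>\max_v\min_ug$.

Choose a minimal subfamily $\mathcal S$ whose members cannot be satisfied simultaneously, and let $U_*$ and $V_*$ be its index sets. Both are nonempty, because the constant $1$ satisfies every $R_u$ and the constant $-1$ satisfies every $C_v$. For each $g\in\mathcal G$,

$$\min_{u\in U_*}\max_{v\in V}g\le\max_{v\in V_*}\min_{u\in U}g.$$

Otherwise $g-\lambda$ would satisfy $\mathcal S$ for any $\lambda$ strictly between the two sides. This proves (i).

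For a subfamily $\mathcal T$, let $r(\mathcal T)$ be the dimension of the span of its union. Suppose that $r(\mathcal S)\ge|\mathcal S|$. Let $\mathcal T\subset\mathcal S$ be maximal subject to $r(\mathcal T)<|\mathcal T|$, or empty if there is no such subfamily. Then $\mathcal T\ne\mathcal S$. For every nonempty $\mathcal R\subset\mathcal S\setminus\mathcal T$,

$$r(\mathcal T\cup\mathcal R)\ge|\mathcal T|+|\mathcal R|\ge r(\mathcal T)+|\mathcal R|.$$

By Rado's theorem, the members of $\mathcal S\setminus\mathcal T$ have representatives that are independent modulo the span of $\mathcal T$.

By minimality of $\mathcal S$, some $g$ satisfies $\mathcal T$. We can add to $g$ an element of $\mathcal G$ annihilated by the span of $\mathcal T$ so that every representative takes the value $1$. The resulting function satisfies $\mathcal S$, which is a contradiction. Hence $r(\mathcal S)\le|U_*|+|V_*|-1$.

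Since $e_{uv}(1)=1$, the functionals $e_{uv}$ with $u\in U_*$ or $v\in V_*$ span an affine space of dimension $r(\mathcal S)-1$. They satisfy the same affine relations as the fields $f(\cdot,u,v)$. This proves (ii). ∎
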